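# SUBEXPONENTIAL SMOOTHED COMPLEXITY OF THE STEEPEST DESCENT GRAVITATIONAL METHOD, AND A VERSION WITH POLYNOMIALLY MANY STEPS

Claude

*Autonomous unpublished manuscript*

Chang and Murty proved that their steepest descent gravitational method for linear programming is finite. Fix the objective, and add Gaussian noise of standard deviation $\sigma\le1$ to an $m\times n$ constraint matrix with rows of length at most 1, where $m\ge n\ge2$. We show that a stage of the unchanged method then takes at most $(m/\sigma)^2\ln(2/\sigma)\exp(O(\sqrt{n\ln n\ln m}))$ steps in expectation, even if the right-hand side, starting point and radius are chosen after the noise. Without noise, no rule for changing the radius between steps avoids exponentially many steps from a bad starting point. We also give a modified method, with an ellipsoidal drop, that takes polynomially many steps on every integer problem with a given interior point.

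*Keywords.* Gravitational method, steepest descent, nearest point problem, smoothed analysis, rescaling.

## 1. Introduction

The *gravitational method* for linear programming (LP), proposed by Murty [13], follows a ball, called the drop, as it falls through the feasible region. Chang and Murty [4] gave its steepest descent version SDGM, and two variants MGM1 and MGM2. Their main theorem [4, Theorem 8.2] says that every stage of SDGM is finite and that, for integer data, there are finitely many stages. The proof shows that no set of touching constraints occurs twice in a stage. With $m$ constraints and $n$ variables, this allows $2^m$ steps per stage.

Morin, Prabhu and Zhang [12] showed that the worst case is exponential for a drop of zero or fixed radius. They left open the case of a decreasing radius. A later version by Murty [14] recenters the drop before each descent, but exact centering is itself an LP in all the constraints. We know of no earlier subexponential bound for SDGM, even for random data.

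In this paper we prove the following.

(1) *The unchanged method is subexponential on perturbed data.* Fix the objective and perturb the constraint matrix at random. For $m=O(n)$ and noise of inverse polynomial relative size, with high probability every stage of SDGM, MGM1 or MGM2 has at most $\exp(O(\sqrt n\ln n))$ steps. This holds simultaneously for all right-hand sides, starting points and radii (Theorem 5.2). If the right-hand side is perturbed too, we also bound the number of stages (Theorem 5.4).

(2) *No radius rule can replace the perturbation.* There are problems with $m=2n$, and starting points, for which SDGM takes at least $2^{n-4}$ steps however the radius is changed between steps (Theorem 6.1). This answers the question of [12] for such rules.

(3) *A modified method needs no perturbation.* It uses an ellipsoidal drop that is stretched along its own path. For integer data and a given interior point, it finds exact optimum solutions, or detects unboundedness, in $O(nL)$ steps. Here $L$ bounds the logarithms of the subdeterminants and of the starting data. A second version uses at most $n$ constraints to find each direction, and takes $O(n^2L(n+L))$ steps of $O(mn+n^4)$ arithmetic operations each (Theorem 7.4).

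Related work is discussed in the remarks and in Section 8.

## 2. Overview of the method

As in [4], we consider the pair of problems

$$\text{maximize } \pi b\quad\text{subject to } \pi A=c,\ \pi\ge0, \tag{1}$$

$$\text{minimize } cx\quad\text{subject to } Ax\ge b, \tag{2}$$

where $A$ is $m\times n$ and $c\ne0$ is a row vector. The drop is a ball of radius $\varepsilon$ inside the feasible region of (2).

Let $D$ consist of the rows of $A$ whose hyperplanes touch the drop. A step of SDGM solves the nearest point problem

$$\text{minimize } \|c-\eta D\|\quad\text{subject to } \eta\ge0, \tag{3}$$

and forms the *residual vector* $\xi=c-\eta D$. If $\xi=0$, the drop *halts*. Otherwise it moves in the direction $-\xi^T$ until it is blocked. If nothing blocks it, (2) is unbounded. A *stage* lasts until the drop halts or unboundedness is found.

At a halt, the method obtains a basic feasible solution (BFS) of (1) supported on a set $F$ of touching constraints. It projects the center onto $\{x:A_Fx=b_F\}$. If the projection is feasible, it is optimal. Otherwise the radius is halved and a new stage begins.

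In MGM1 and MGM2, $D$ consists of the linearly independent rows retained from the previous step and one blocking row. MGM1 solves (3) completely. MGM2 applies the following procedure once, beginning at the previous point $\eta D$ [4, Section 9.2].

*Procedure A.* Given a nonnegative combination of independent rows, move it straight toward the orthogonal projection of $c$ on their linear hull. If a coefficient is about to become negative, delete that row and repeat. Stop when the projection is reached.

In all three methods, $\|\xi\|$ strictly decreases within a stage [4, Theorem 7.2 and the proof of Theorem 9.1].

## 3. Notation

| Symbol | Meaning |
|---|---|
| $A_i,\ A_S$ | row $i$ of $A$; the matrix of rows $i\in S$ |
| $s_i(x)$ | the slack $A_ix-b_i$ |
| $K$ | the feasible region of (2) |
| $K_\varepsilon$ | the set of centers of balls of radius $\varepsilon$ contained in $K$ |
| $\xi(S)$ | the component of $c$ orthogonal to the rows of $A_S$ |
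| $y(S)$ | the unit vector in the direction $-\xi(S)^T$, when $\xi(S)\ne0$ |
| $E(x,T)$ | the image of the unit ball under $v\mapsto x+Tv$ |

Norms are Euclidean, and the constants in $O(\cdot)$ are absolute.

## 4. Some properties of the residual vectors

Call a sequence of index sets $S_0,\dots,S_p$ a *chain* if the vectors $\xi^r=\xi(S_r)$ are nonzero, have strictly decreasing norms, and satisfy

$$\|\xi^r-\xi^{r+1}\|^2\le n\left(\|\xi^r\|^2-\|\xi^{r+1}\|^2\right). \tag{4}$$

The sets in a chain are distinct. Let $N(A,c)$ be one more than the largest number of sets in a chain. It does not depend on $b$, the starting point, or the radius.

**Lemma 4.1.** *A stage of SDGM, MGM1 or MGM2 has at most $N(A,c)$ steps.*

**Proof.** Let $S_r$ index the positive entries of $\eta$ in step $r$. In each method these rows are orthogonal to the residual vector, which therefore equals $\xi(S_r)$. Only the last residual vector can be zero. It remains to check (4).

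In SDGM and MGM1, the rows in $S_r$ occur in the next problem (3). So $c-\xi^{r+1}$ is the nearest point to $c$ in a convex cone containing $c-\xi^r$. This gives (4) without the factor $n$.

In MGM2, Procedure A makes at most $n$ moves. Each goes from a point $p$ of a subspace to a point $p'$ between $p$ and the projection $p^*$ of $c$ on that subspace. Hence

$$\|c-p\|^2-\|c-p'\|^2=\|p-p^*\|^2-\|p'-p^*\|^2\ge\|p-p'\|^2.$$

Adding these inequalities and applying the Cauchy–Schwarz inequality gives (4). $\square$

The next lemma contains the main idea. While the direction stays nearly constant, every row in use is nearly orthogonal to it. If few such rows can lie outside the current set, the method soon runs out of sets.

**Lemma 4.2.** *Let $n\ge2$, let $k$ be a positive integer, and let $\alpha,\rho,B>0$. Suppose that $\|A_i\|\le\alpha$ for all $i$ and that every $n$ rows of $A$ are linearly independent. Suppose also that, whenever $|S|\le n-1$,*

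(i) *$\|\xi(S)\|\ge e^{-B}\|c\|$, and*

(ii) *fewer than $k$ indices $i\notin S$ satisfy $|A_iy(S)|\le\rho$.*

*Then, with $\ell=(2n)^k$,*

$$N(A,c)\le1+\ell+8nB\ell^2\alpha^2/\rho^2.$$

**Proof.** Take a chain $S_0,\dots,S_p$ and write $y^r=y(S_r)$. Since $A_{S_r}y^r=0$, we have $|S_r|\le n-1$. By (4),

$$\|y^r-y^{r+1}\|^2\le\frac{4\|\xi^r-\xi^{r+1}\|^2}{\|\xi^r\|^2}\le4n\left(1-\frac{\|\xi^{r+1}\|^2}{\|\xi^r\|^2}\right)\le8n\ln\frac{\|\xi^r\|}{\|\xi^{r+1}\|}.$$

So (i) gives

$$\sum_{r=0}^{p-1}\|y^r-y^{r+1}\|^2\le8nB. \tag{5}$$

Consider $\ell+1$ consecutive sets $S_j,\dots,S_{j+\ell}$, with union $U$. We claim that

$$\sum_{r=j}^{j+\ell-1}\|y^r-y^{r+1}\|>\rho/\alpha. \tag{6}$$

Suppose not. Each row indexed by $U$ is orthogonal to one of $y^j,\dots,y^{j+\ell}$. Hence $|A_iy^r|\le\rho$ for all $i\in U$ and all $j\le r\le j+\ell$. By (ii), each of these sets $S_r$ is obtained from $U$ by deleting at most $k-1$ elements. In particular $|U|\le n+k-2$.

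If $k\le n$, the number of such subsets is at most $\sum_{i<k}(2n-2)^i\le\ell$. If $k>n$, it is at most $2^{|U|}\le4^k\le\ell$. But the $\ell+1$ sets are distinct. This proves (6).

By (6) and the Cauchy–Schwarz inequality, any $\ell$ consecutive terms of (5) add up to at least $\rho^2/(\alpha^2\ell)$. Thus $\lfloor p/\ell\rfloor\le8nB\ell\alpha^2/\rho^2$. Since $p+1\le\ell(\lfloor p/\ell\rfloor+1)$, the lemma follows. $\square$

## 5. The number of steps in a stage, and the number of stages, for perturbed data

In this section $m\ge n\ge2$, the vector $c$ is fixed, and the rows of $A$ are independent random vectors. We assume that, for some $\sigma>0$,

$$\Pr(|A_iu|\le t)\le t/\sigma\quad\text{for all } i,\text{ all unit vectors } u,\text{ and all } t>0. \tag{7}$$

This holds when independent Gaussian noise of standard deviation $\sigma$ is added to the entries of any fixed matrix. Scale $c$ so that $\|c\|=1$, and put

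$$\alpha=\max\{\sigma,\|A_1\|,\dots,\|A_m\|\},\qquad k=\left\lceil\sqrt{\frac{n\ln m}{\ln n}}\,\right\rceil,$$

$$\tau=\sigma m^{-2n},\qquad\rho=\sigma m^{-1-2n/k}.$$

**Lemma 5.1.** *With probability at least $1-3m^{-n}$, all of the following hold.*

(a) *In every set of $n$ rows, each row is at distance more than $\tau$ from the linear hull of the others.*

(b) *$\|\xi(S)\|\ge\tau/(n\alpha)$ whenever $|S|\le n-1$.*

(c) *Condition* (ii) *of Lemma 4.2 holds whenever $|S|\le n-1$.*

**Proof.** For (a), condition on the other $n-1$ rows and apply (7) to a unit vector orthogonal to them. There are $n\binom mn\le m^n$ choices of a set and a row. So (a) fails with probability at most $m^n\tau/\sigma=m^{-n}$.

For (b), let $A_i'$ be the projection of $A_i$ on the orthogonal complement of $c$. By the same argument, except with probability $m^{-n}$, in every set of $n-1$ projected rows each is at distance more than $\tau$ from the linear hull of the others. Regard such a set as a square matrix $A_S'$ on the complement of $c$. The columns of its inverse then have length less than $1/\tau$.

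Enlarging $S$ cannot increase $\|\xi(S)\|$, so take $|S|=n-1$. Choose a unit vector $u$ with $A_Su=0$. Then $\|\xi(S)\|\ge|cu|$. Write $u=(cu)c^T+u'$ with $cu'=0$. We have $A_S'u'=-(cu)A_Sc^T$, and hence $\|u'\|\le(n-1)\alpha|cu|/\tau$. Therefore

$$1\le|cu|+\|u'\|\le n\alpha|cu|/\tau,$$

which proves (b).

For (c), fix $S$ and $k$ indices outside it, and condition on $A_S$. If $\xi(S)\ne0$, the vector $y(S)$ is now fixed. The $k$ rows all satisfy $|A_iy(S)|\le\rho$ with probability at most $(\rho/\sigma)^k$. There are at most $m^n$ choices of $S$ and $m^k$ choices of the indices, and $m^{n+k}(\rho/\sigma)^k=m^{-n}$. $\square$

**Theorem 5.2.** *Let $m\ge n\ge2$, let $c\neq0$ be fixed, and let $A$ have independent rows satisfying* (7). *With probability at least $1-3m^{-n}$,*

$$N(A,c)\le\left(\frac{m\alpha}{\sigma}\right)^2\ln\left(\frac{2\alpha}{\sigma}\right)\exp\left(O\big(\sqrt{n\ln n\ln m}\big)\right). \tag{8}$$

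*On this event,* (8) *bounds the number of steps in every stage of SDGM, MGM1 and MGM2, for every $b$, starting point and radius.*

**Proof.** By Lemma 5.1, Lemma 4.2 applies with

$$B=\ln(n\alpha/\tau)=\ln(n\alpha/\sigma)+2n\ln m.$$

Moreover,

$$\frac{\ell^2}{\rho^2}=\frac{m^2}{\sigma^2}\exp\left(2k\ln(2n)+\frac{4n}{k}\ln m\right).$$

By the choice of $k$, the exponent is $O(\sqrt{n\ln n\ln m})$. Factors polynomial in $n$ and $\ln m$ are absorbed in the exponential. The last assertion is Lemma 4.1. $\square$

**Corollary 5.3.** *Let $m\ge n\ge2$ and let $c\ne0$ be fixed. Obtain $A$ by adding independent Gaussian noise of standard deviation $\sigma\le1$ to the entries of a fixed matrix with rows of length at most 1. Then*

$$\mathbb E\,N(A,c)\le(m/\sigma)^2\ln(2/\sigma)\exp\left(O\big(\sqrt{n\ln n\ln m}\big)\right).$$

**Proof.** A standard Gaussian vector in $\mathbb R^n$ has length above $\sqrt n+t$ with probability at most $e^{-t^2/2}$. So $\alpha=O(\sqrt{n\ln m})$ except with probability $m^{-n}$. Thus (8) gives the stated bound outside an event of probability at most $4m^{-n}$.

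Almost surely every $n$ rows are independent, and then $N(A,c)\le m^n+1$. The exceptional event therefore contributes $O(1)$ to the expectation. $\square$

We now turn to the number of stages. The data are real, so we use only the projection test of Section 2 to stop at a halt.

**Theorem 5.4.** *In the setting of Theorem 5.2, let the entries of $b$ be independent of each other and of $A$, with densities at most $1/(2\sigma)$. With probability at least $1-4m^{-n}$, each of the three methods, started with any drop inside $K$ of any radius $\varepsilon_0$, terminates after*

$$O\big(n\ln m+\ln(\alpha/\sigma)+\ln(1+\varepsilon_0)\big)$$

*stages, each of which obeys the bound* (8).

**Proof.** For $|F|=n$ put $x^F=A_F^{-1}b_F$. For $i\notin F$, conditioning on $A$ and $b_F$ gives

$$\Pr\big(|s_i(x^F)|\le\tau/m\big)\le m^{-2n-1}.$$

There are at most $m^{n+1}$ pairs $(F,i)$. So, with the stated probability, the conclusions of Lemma 5.1 hold and $|s_i(x^F)|>\tau/m$ for all such pairs.

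Suppose a drop of radius $\varepsilon$ halts at $\bar x$. By Lemma 5.1(b), the support $F$ of the BFS has $n$ elements, so the projected point is $x^F$. The constraints in $F$ touch the drop, so $A_i(\bar x-x^F)=\varepsilon\|A_i\|$ for $i\in F$. Lemma 5.1(a) now gives $\|\bar x-x^F\|\le n\alpha\varepsilon/\tau$. Since $\bar x$ is feasible,

$$s_i(x^F)\ge-n\alpha^2\varepsilon/\tau\quad\text{for all } i.$$

Once $\varepsilon\le\tau^2/(mn\alpha^2)$, this forces $s_i(x^F)>0$ for all $i\notin F$, and the method stops. The radius is halved after each stage, which gives the count. $\square$

**Remark 5.5.** The perturbation model is due to Spielman and Teng [15]. Their polynomial bound, and its improvements such as [2], concern the shadow vertex rule, whose path is determined by a planar projection. The path of SDGM has no such description in general. Bounding the progress over blocks of steps by a union bound is an idea from the smoothed analysis of local search [6, 11]. A square root exponent also appears in [11], for the $k$-means method.

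**Remark 5.6.** Only the definition of a chain was used in Theorem 5.2. So (8) also bounds the number of applications of Procedure A needed to find the nearest point to $c$ in the cone of the rows of $A$, whatever rule selects the entering row. This is the active set algorithm of Lawson and Hanson [10], a conic form of that of Wolfe [17].

## 6. Changing the radius between steps

We use the following result of Goldfarb [7]; see also [1]. For every $d\ge2$ there is a full-dimensional polytope $P\subset\mathbb R^d$, given by $2d$ rational inequalities of size polynomial in $d$, whose projection $Q$ on two coordinates is a polygon with $2^d$ edges. We take these to be the first two coordinates.

**Theorem 6.1.** *For every $n\ge5$ there are a problem* (2) *with $m=2n$ and an interior point $x^0$, both rational of size polynomial in $n$, with the following property. Started at $x^0$, SDGM takes at least $2^{n-4}$ steps before its first halt. This holds even if the radius is changed arbitrarily between steps, provided the drop stays in $K$.*

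**Proof.** Put $d=n-1$, and write "poly" for a polynomial in $d$. The vertices of $P$ and $Q$ have size poly. Also, $P$ contains a ball whose center $p$ and radius $r_0$ are rational of size poly.

*A path on the polygon.* At most four edges of $Q$ are parallel to an axis. So some open quadrant contains the inward normals of $M=2^{d-2}-1$ consecutive edges. After reflecting coordinates, we may assume it is the positive quadrant.

Let $cx=x_2$, and list the vertices of these edges as $z_0,\dots,z_M$ in order of decreasing $x_2$. Let $z(\theta)$ run along them from $z_0$, with velocity equal to the projection of $-c^T$ on the current edge. Then

$$\dot z=-c^T+g,$$

where $g$ is an inward normal of that edge. Let $\theta_j$ be the time of arrival at $z_j$. An edge vector $e$ takes time $\|e\|^2/|ce|$, so $\theta_M\le2^{\rm poly}$.

Consecutive vertices are not collinear and have size poly. Hence there is a $\delta\ge2^{-\rm poly}$ such that $cz_{M-1}-cz_M>2\delta$ and, for every $j$, no line passes within $\delta$ of all of $z_{j-1},z_j,z_{j+1}$.

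*The problem.* For a small rational $\omega$ with $0<\omega<\min\{1,r_0\}$, let

$$K=\{(x_1,x_2,\omega x_3,\dots,\omega x_d,x_{d+1}):\ (x_1,\dots,x_d)\in P,\ |x_{d+1}|\le\omega^2\}.$$

Every drop in $K$ has radius at most $\omega^2$. Identify $Q$ with a subset of the plane of the first two coordinates.

Given $z\in Q$, choose $x\in P$ projecting to $z$. The point $(1-\omega/r_0)x+(\omega/r_0)p$ is the center of a ball of radius $\omega$ in $P$. Its image $v(z)$ in $K$, with last coordinate zero, therefore satisfies

$$v(z)\in K_{\omega^2},\qquad\|v(z)-z\|\le C\omega,$$

where $C\le2^{\rm poly}$ does not depend on $\omega$ or $z$. Choose $\omega=2^{-\rm poly}$ so that

$$C^2\omega^2+2C\omega\theta_M<\delta^2.$$

Let $x^0=v(z_0)$, formed from a vertex of $P$.

*The path of the drop.* Parametrize the center $x(\theta)$ so that its velocity in each step is $-\xi^T=-c^T+f$, where $f=(\eta D)^T$. Then $\|f\|\le\|c\|=1$.

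The rows with positive multipliers remain touching throughout the step. Hence $f^T(x-v)\le0$ for every $v\in K_\varepsilon$, where $\varepsilon$ is the current radius. In particular this holds for $v=v(z)$. Also $g^T(z-x)\le0$, because $x$ projects into $Q$. So, for almost every $\theta\le\theta_M$ reached by the drop,

$$\frac{d}{d\theta}\,\tfrac12\|x-z\|^2=f^T(x-z)+g^T(z-x)\le f^T(v(z)-z)\le C\omega.$$

It follows that $\|x(\theta)-z(\theta)\|<\delta$.

A halted center minimizes $cx$ over $K_\varepsilon$, so it satisfies $cx\le cv(z_M)\le cz_M+\delta$. Up to time $\theta_{M-1}$, however, $cx>cz_{M-1}-\delta>cz_M+\delta$. Thus the drop either takes infinitely many steps or reaches time $\theta_{M-1}$ without halting.

In the second case, the choice of $\delta$ shows that a step ends inside each of the intervals

$$(\theta_0,\theta_2),\ (\theta_2,\theta_4),\ \dots,\ (\theta_{M-3},\theta_{M-1}).$$

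So there are at least $(M-1)/2+1=2^{n-4}$ steps. $\square$

## 7. Modified version with an ellipsoidal drop

We now describe two methods, EGM1 and EGM2, which differ only in the direction finding routine. In both, the drop is an ellipsoid $E(x,T)$, and the length of a row vector $a$ is measured as $\|aT\|$. The drop lies in $K$ exactly when $s_i(x)\ge\|A_iT\|$ for all $i$.

There are three other changes from [4]. The drop shrinks as it moves, and the rows in (3) are tilted to allow for this. The step length is capped. After each step, the drop is stretched within the region it has just swept.

### 7.1. Initialization

Let $A,b,c$ be integer, and let a ball with center $x^0$ and radius $\varepsilon_0\le1$ be given inside $K$. Let $L$ be a positive integer such that $2^L$ bounds $n$, $1/\varepsilon_0$, all $|x_j^0|$, and the absolute values of all minors of

$$\begin{pmatrix}A&b\\c&0\end{pmatrix}.$$

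If the entries of the data and of $x^0$, and $1/\varepsilon_0$, are at most $V\geq2$ in absolute value, Hadamard's inequality allows $L=O(n\ln(nV))$, whatever $m$ is.

Append the constraints $\pm x_j\ge-R$, with $R=2^{L+1}$, and let $A,b,K$ refer to the enlarged system. Start with $T=\varepsilon_0I$. Putting the weights $|c_j|$ on the appropriate new constraints gives a feasible solution $\pi$ of (1) with $cx^0-\pi b\le2^{O(L)}$.

A stage begins with a drop and a feasible $\pi$. At its beginning, fix

$$G=cx-\pi b,\qquad\zeta=\pi b+G/2.$$

Here $G>0$, since $x$ is interior and $c\ne0$. During the stage, $h=cx-\zeta$ denotes the height of the current center above the level $\zeta$. The stage ends when the drop halts or when $h\le G/4$. The next stage starts with the same drop.

### 7.2. Direction finding routine

At the current center, define the tilted rows

$$D_i=A_i-\frac{s_i(x)}{h}\,c.$$

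The condition $D_iy\ge0$ says that along $y$ the slack $s_i$ falls no faster, proportionally, than $h$.

*EGM1* minimizes $\|(c-\eta D)T\|$ over $\eta\ge0$, using the rows with $s_i(x)\le2\|A_iT\|$.

*EGM2* starts each stage with no rows. It keeps the rows and coefficients from the previous step. If that step was blocked by a constraint $q$, it adds $D_q$ with the coefficient that minimizes the length of the residual, the other coefficients being fixed. It then applies Procedure A from the resulting point, in the norm of the current drop.

In either case let $\xi=c-\eta D$. If $\xi=0$, the drop halts. Otherwise put

$$\nu=\|\xi T\|,\qquad u=-(\xi T)^T/\nu,\qquad y=Tu.$$

The rows with positive coefficients in EGM1, and all retained rows in EGM2, satisfy $D_iy=0$. Hence $cy=\xi y=-\nu$. The proof of Lemma 7.3 checks that EGM2 maintains this property and the independence of its rows.

### 7.3. Step length routine

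Put $\gamma=1/(12n)$ and $\Lambda=(\nu/h+\gamma)^{-1}$. The drop moves through the ellipsoids

$$E_t=E\big(x+t\Lambda y,\ (1-t)T\big).$$

We have $E_t\subset K$ exactly when all the affine functions

$$\varphi_i(t)=s_i(x+t\Lambda y)-(1-t)\|A_iT\|$$

are nonnegative. A ratio test finds the largest such $t$ in $[0,\gamma]$. If $t<\gamma$, the step is *blocked*, and we choose a constraint $q$ for which $\varphi_q$ vanishes at $t$ and is strictly decreasing.

Put $\lambda=t\Lambda$ and $d=\lambda\nu/h$. Then

$$t=d+\gamma\lambda\le\gamma, \tag{9}$$

so $\lambda\le1$. The new drop is $E(x^+,T^+)$, where

$$x^+=x+\frac\lambda2\,y,\qquad T^+=T\left((1-t)I+\frac\lambda2\,uu^T\right). \tag{10}$$

Its points have the form $x+\frac\lambda2(1+u^Tv)y+(1-t)Tv$ with $\|v\|\le1$. They lie in the convex hull of $E_0\cup E_t$, and hence in $K$. The new height is $h^+=h(1-d/2)$.

### 7.4. The end of a stage, and the final special step

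If the drop halts, put $\beta=\sum_i\eta_is_i(x)/h$. Then $(1+\beta)c=\sum_i\eta_iA_i$. Replace $\pi$ by $\eta/(1+\beta)$, extended by zeros. This is feasible for (1), and

$$cx-\pi b=\frac{\beta h}{1+\beta}<h\le G/2.$$

If instead the stage ends with $h\le G/4$, keep $\pi$. The gap is then at most $3G/4$.

Stop when a stage ends with a gap below $2^{-2L}$. Since every stage reduces the gap by a factor of at least $4/3$, there are $O(L)$ stages.

As in [4, Section 8], move from $x$ and $\pi$ to basic feasible solutions with no worse objective values. These values are rationals with denominators at most $2^L$, and they differ by less than $2^{-2L}$. So they are equal.

If the final $\pi$ vanishes on the appended constraints, the two solutions are optimal for the original problems. Otherwise the original problem (2) is unbounded. Indeed, if it had an optimum, Cramer's rule would give one with all $|x_j|\le2^L<R$. Complementary slackness would then force the appended multipliers to vanish.

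### 7.5. The number of steps

The sums below may be taken over any finite initial part of the run.

**Lemma 7.1.** *In both methods, $\sum d=O(L)$, $\sum\lambda=O(nL)$ and $\sum t=O(L)$. The number of unblocked steps is $O(nL)$.*

**Proof.** Before the last move of a stage, $h$ has fallen by a factor less than 2. Since $h^+=h(1-d/2)$, the stage contributes at most $2\ln2+\gamma<2$ to $\sum d$. Thus $\sum d=O(L)$.

By (9) and (10),

$$\ln\frac{\det T^+}{\det T}\ge n\ln(1-t)+\ln(1+\lambda/2)\ge-2nt+\frac\lambda3=\frac\lambda6-2nd.$$

Initially $\det T=\varepsilon_0^n$. The drop stays in the box, so $\det T\le(R\sqrt n)^n$ throughout. Summing gives $\sum\lambda=O(nL)$, and (9) then gives $\sum t=O(L)$. Every unblocked step contributes $\gamma=1/(12n)$ to $\sum t$. $\square$

**Lemma 7.2.** *No step of EGM1 is blocked.*

**Proof.** Suppose $s_i(x)\le2\|A_iT\|$. The optimality conditions of the nearest point problem give $D_iy\ge0$, that is, $A_iy\ge-s_i(x)\nu/h$. Hence

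$$\varphi_i(1)\ge s_i(x)(1-\Lambda\nu/h)\ge0.$$

Since also $\varphi_i(0)\ge0$, constraint $i$ does not block.

Suppose instead that $s_i(x)>2\|A_iT\|$. For $t\le\gamma$ we have $t\Lambda\le1$, and $|A_iy|\le\|A_iT\|$. So $\varphi_i(t)>0$. $\square$

**Lemma 7.3.** *In EGM2, let $\nu$ and $\nu^+$ be the lengths of the residuals in two consecutive steps of a stage, each measured in its own drop. Then $\nu^+\le(1+\lambda/2)\nu$. If the first step is blocked, then*

$$\nu^+\le(1+\lambda/2)\,\nu\,\sqrt{1-\gamma^2/25}.$$

*Every nonzero residual satisfies $2^{-O(L)}\le\nu\le2^{O(L)}$.*

**Proof.** Let $S$ index the retained rows. For $i\in S$, the equation $D_iy=0$ shows that $s_i/h$ is constant along $y$. So these rows, and hence $\xi$, are unchanged by the move. By (10),

$$T^+u=(1-t+\lambda/2)\,y,\qquad\xi T^+=-(1-t+\lambda/2)\,\nu\,u^T. \tag{11}$$

Thus $\xi$ is still orthogonal to the retained rows in the new norm, and its new length is at most $(1+\lambda/2)\nu$. This settles the unblocked case.

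Suppose the step is blocked by $q$, and put $s=s_q(x^+)\ge\|A_qT^+\|>0$. Since $s_q(x+\Lambda y)=\varphi_q(1)<0$, we have $A_qy<-s/(\Lambda-\lambda/2)$. Put $\Lambda_0=h/\nu>\Lambda$, so that $h^+=\nu(\Lambda_0-\lambda/2)$. The row $D_q$, formed at $x^+$, satisfies

$$D_qy<-s\left(\frac1{\Lambda-\lambda/2}-\frac1{\Lambda_0-\lambda/2}\right)\le-s\left(\frac1\Lambda-\frac1{\Lambda_0}\right)=-\gamma s.$$

In particular, it is independent of the retained rows.

The lowest point of the new drop is feasible, and $h^+>G/4$ because the stage continues. So weak duality gives

$$\|cT^+\|\le cx^+-\pi b=h^++G/2\le3h^+.$$

Hence $\|D_qT^+\|\le4s$. By (11), the cosine of the angle between $D_qT^+$ and $\xi T^+$ is at least $(1-t)\gamma/4\ge\gamma/5$. The best coefficient of $D_q$ is therefore positive, and it multiplies the length of the residual by at most $\sqrt{1-\gamma^2/25}$. Procedure A does not increase this length, and it ends with a residual orthogonal to the rows it retains.

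The upper bound $\nu\le\|cT\|\le2^{O(L)}$ holds because the drop is in the box. For the lower bound, note that the system

$$A_Sw=b_S,\qquad cw=\zeta$$

has the solution $x+(h/\nu)y$. Its coefficient matrix is integer with minors at most $2^L$ in absolute value, and its right-hand side is bounded by $2^{O(L)}$. By Cramer's rule it has a solution with $\|w\|\le2^{O(L)}$.

For this solution, $D_i(w-x)=0$ for all $i\in S$. Hence $\xi(w-x)=c(w-x)=-h$. As $h>G/4\ge2^{-2L-2}$, we obtain $\|\xi\|\ge2^{-O(L)}$. Finally, by (10) and Lemma 7.1, the least singular value of $T$ is at least $\varepsilon_0\prod(1-t)\ge2^{-O(L)}$. So $\nu\ge2^{-O(L)}$. $\square$

**Theorem 7.4.** *Let the data be integer, let an initial ball inside $K$ be given, and let $L$ be as in Section 7.1. Both methods find exact optimum solutions of* (1) *and* (2), *or show that* (2) *is unbounded, after $O(L)$ stages and the final special step.*

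(a) *EGM1 takes $O(nL)$ steps in all.*

(b) *EGM2 takes $O(n^2L(n+L))$ steps in all. Each uses at most $n$ rows for direction finding, and takes $O(mn+n^4)$ arithmetic operations, including square roots.*

**Proof.** Correctness and the number of stages were shown in Section 7.4. Part (a) follows from Lemmas 7.1 and 7.2.

For (b), consider the blocked steps of one stage. All but at most one are followed, in the same stage, by a step with nonzero residual. Taking logarithms in Lemma 7.3 and adding shows that the stage has at most

$$1+\frac{50}{\gamma^2}\left(O(L)+\frac12\sum_{\text{stage}}\lambda\right)$$

blocked steps. Summing over the $O(L)$ stages and using Lemma 7.1 gives $O(n^2(L^2+nL))$. The other steps number $O(nL)$.

The rows used are independent, so there are at most $n$ of them. Procedure A needs at most $n$ projections, each costing $O(n^3)$. The ratio test costs $O(mn+n^2)$, since the row lengths can be updated by

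$$\|A_iT^+\|^2=(1-t)^2\|A_iT\|^2+\big((1-t)\lambda+\lambda^2/4\big)(A_iy)^2.\qquad\square$$

**Remark 7.5.** The ingredients of this section have precedents. Dunagan and Vempala [5] rescale along a nearly feasible direction to make the perceptron method polynomial. Kelner and Spielman [9] rescale after a long shadow vertex walk. Betke [3] combines nearest point steps with rescaling for feasibility problems. The use of nearly active constraints goes back to Zoutendijk [18], and Todd and Burrell [16] update a target value from dual solutions. Here the rescaled body is the drop itself. It stays feasible, the objective at its center never increases, and its volume measures the progress.

## 8. Comparison with other methods

Theorem 7.4 does not give a faster algorithm for general LP. Cutting plane methods have better operation counts [8, 19], and a strongly polynomial algorithm has been announced [20]. A step of EGM1 may involve many constraints, and we have counted exact arithmetic operations rather than bit operations.

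For SDGM itself, Theorems 5.2 and 6.1 separate the smoothed case from the worst case. With $m=2n$, noise of inverse polynomial relative size reduces the longest possible stage from at least $2^{n-4}$ steps to at most $\exp(O(\sqrt n\ln n))$, with high probability. We do not claim that this last exponent is sharp.
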